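# A 1/t³ Rate for SVM Solvers that Reprocess, Reshuffle and Remember

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers such as LaRank and SVMstruct sweep the training set, admit margin violators into a pool, and reoptimize on that pool. We ask how many sweeps are needed when every violator is admitted and each reoptimization is exact. If the examples are reshuffled at every epoch and admitted patterns stay in the pool, the expected relative dual gap after $t$ epochs is $O(N/t^3)$. Here $N\ge1$ bounds the optimal dual value times the squared radius of the data. This rate is tight, needs no momentum, and does not otherwise depend on the numbers of examples or classes. Both conditions matter, already for two classes. For $t\ge N\ge5$, a fixed order gives a worst case of $\Theta(N/t)$. Reshuffling while evicting patterns whose coefficients vanish, as LaRank does, gives $\Omega(N/(t\log^{12}t))$. The bounds count epochs and not the cost of reoptimization.

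## 1. Introduction

Since the chunking method (Boser et al., 1992), many support vector machine (SVM) solvers have divided their work in two. They scan the training set for violated constraints, and they optimize on the patterns found so far. When the training set is much larger than the solution, the scans are the expensive part, and their number is the quantity to control.

Known bounds that depend only on norms form a hierarchy. Plain stochastic dual methods reach a gap of order $1/t$ after $t$ epochs (Lacoste-Julien et al., 2013). Acceleration gives $1/t^2$ up to logarithms (Shalev-Shwartz & Zhang, 2014; Ji et al., 2021). Going further has required more elaborate machinery. Specially designed working set methods have progress guarantees (Johnson & Guestrin, 2018), but we know of no analysis that places the classical solvers above the first level.

**SVMstruct** The cutting plane method of Tsochantaridis et al. (2005) keeps every constraint it has found. It visits the examples in a fixed order.

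**LaRank** The algorithm of Bordes et al. (2007) reshuffles the examples at each epoch. Its ProcessOld and Optimize operations only revisit current *support patterns*. A pattern whose coefficients drop to zero is forgotten until a later scan finds it again, as in the incremental SVM of Syed et al. (1999).

**Ball Acceleration** Carmon et al. (2021) minimize the maximum of $n$ convex Lipschitz losses to accuracy $\epsilon$ in $\epsilon^{-2/3}$ passes, up to logarithms and additional work that barely depends on $n$. They show that this exponent is optimal. Their method combines accelerated proximal steps, a bisection, and a smoothed objective (see also Asi et al., 2021; Karmarkar et al., 2026). For separable data with squared radius-to-margin ratio $N$, it amounts to about $N^{1/3}$ passes.

**Reshuffling and Remembering** This paper studies the solver that takes its ordering from LaRank and its memory from SVMstruct. Unless stated otherwise, reoptimization is exact.

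- The solver reaches expected relative dual gap $\epsilon$ in $O((N/\epsilon)^{1/3})$ epochs. It thus attains the exponent of ball acceleration with no acceleration step and no logarithm. The bound covers soft margins, structured outputs and inexact reoptimization.
- Either ingredient alone can leave the rate at $1/t$, up to logarithms.
- Eviction is harmless when it is rare. The pool may be purged after epochs $1,2,4,8,\dots$

Table 1. Worst-case expected relative dual gap after $t$ epochs, with exact reoptimization, zero tolerance, and $t\ge N\ge5$.

| Order | Pool | Gap | Resembles |
|---|---|---|---|
| fixed | Keep | $\Theta(N/t)$ | SVMstruct |
| reshuffled | Evict | $\Omega(N/(t\log^{12}t))$ | LaRank |
| reshuffled | Keep | $\Theta(N/t^3)$ | |

Section 2 sets up the problem. Section 3 describes the solver and proves the upper bounds. Section 4 compares the three variants on worst-case problems.

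## 2. Multiclass Support Vector Machines

### 2.1. Primal and Dual Programs

Take examples $(x_i,y_i)$, $i=1\dots n$, a finite set of at least two classes, and a joint feature map $\Phi$. Write $\psi_i(y)=\Phi(x_i,y_i)-\Phi(x_i,y)$ and assume $\|\psi_i(y)\|\le R$. The loss

$$\ell_i(w)=\max\Big\{0,\ \max_{y\ne y_i}\,1-\langle w,\psi_i(y)\rangle\Big\}$$

is convex and $R$-Lipschitz, and evaluating it costs one arg max. The primal cost is $P(w)=\frac12\|w\|^2+C\sum_i\ell_i(w)$. The dual program is

$$\max_\alpha\ \sum_{i,\,y\neq y_i}\alpha_i^y-\frac12\Big\|\sum_{i,\,y\ne y_i}\alpha_i^y\psi_i(y)\Big\|^2\quad\text{subject to}\quad\alpha\ge0,\ \ \sum_y\alpha_i^y\le C. \tag{1}$$

Let $D^*$ be the common optimal value. Our bounds use any two numbers

$$N\ge\max\{1,R^2D^*\},\qquad c\ge\max\{1,R^2C\}.$$

For data separable with margin $\gamma$, we have $R^2D^*\le R^2/(2\gamma^2)$ for every $C$.

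### 2.2. Restricted Programs

For a *pool* $Q\subseteq\{1,\dots,n\}$, let $w_Q$ minimize

$$P_Q(w)=\tfrac12\|w\|^2+C\sum_{i\in Q}\ell_i(w),$$

and let $D(Q)$ be the minimum. It equals the maximum of (1) over coefficients supported on $Q$. We need three standard facts.

**Lemma 1**

*(a) If $Q\subseteq Q'$, then $\|w_{Q'}-w_Q\|^2\le2(D(Q')-D(Q))$.*

*(b) If $i\notin Q$ and $0\le\lambda\le C$, then $D(Q\cup\{i\})-D(Q)\ge\lambda\,\ell_i(w_Q)-\frac12R^2\lambda^2$.*

*(c) There are weights $\beta_i\in[0,C]$ with $\sum_i\beta_i\le2D^*$ such that, for every $Q$,*

$$D^*-D(Q)\le\sum_{i\notin Q}\beta_i\,\ell_i(w_Q).$$

**Proof** Strong convexity gives $P_Q(w)\ge D(Q)+\frac12r^2$, where $r=\|w-w_Q\|$. Taking $w=w_{Q'}$ proves (a). Adding $C\ell_i(w)\ge\lambda(\ell_i(w_Q)-Rr)$ and minimizing over $r$ proves (b).

For (c), let $\alpha$ solve (1), with weight vector $w^*$, and put $\beta_i=\sum_y\alpha_i^y$. Then

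$$D^*=\min_w\ \tfrac12\|w\|^2+\sum\alpha_i^y\big(1-\langle w,\psi_i(y)\rangle\big)\le\tfrac12\|w_Q\|^2+\sum_i\beta_i\ell_i(w_Q),$$

and $\beta_i\le C$ gives the inequality. Shrinking $\alpha$ cannot increase the dual, so $\sum_i\beta_i\ge\|w^*\|^2$. Hence $D^*\ge\frac12\sum_i\beta_i$. □

## 3. Optimization Algorithm

### 3.1. Elementary Step

A *visit* tests one pattern against a tolerance $\tau\ge0$. A *purge* removes from the pool all patterns whose coefficients are zero. Purging changes neither $w_Q$ nor $D(Q)$.

**Algorithm 1** Visit($i$)

1. If $i\in Q$ or $\ell_i(w_Q)\le\tau$, exit.
2. *Admit* the pattern: $Q\leftarrow Q\cup\{i\}$.
3. Maximize (1) over the coefficients of the patterns in $Q$.
4. Under the **Evict** policy, purge. Under the **Keep** policy, do nothing.

Lines 1 and 2 play the role of ProcessNew. Line 3 idealizes a long series of ProcessOld and Optimize operations.

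### 3.2. Ordering Strategies

The pool starts empty, and each *epoch* visits every pattern once. The order is either *fixed* or *reshuffled* independently at each epoch. With two classes, Keep in a fixed order is SVMstruct with full reoptimization.

We describe reshuffling in continuous time. Epoch $k$ occupies the interval $[k-1,k]$, and each pattern is visited at an independent uniform time in that interval. Let $Q(s)$ be the pool at time $s$. The relative dual gap after $t$ epochs is

$$\epsilon_t=\frac{D^*-D(Q(t))}{D^*}.$$

### 3.3. Correctness and Complexity

**Theorem 1** *There is an absolute constant $K$ such that, with reshuffling and the Keep policy, for every $t\ge1$,*

$$\mathbb E\,\epsilon_t\le K\min\Big\{\frac N{t^3},\ \frac c{t^2}\Big\}+5\tau .$$

*The same bound holds if the pool is also purged after epochs $1,2,4,8,\dots$*

The second term of the minimum is useful on noisy problems, where $N$ grows with $n$.

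By Lemma 1(c), the gap is caused by violators waiting outside the pool. We show that each pattern waits at most one epoch on average, and that its violation is usually small while it waits. This is a quantitative relative of Clarkson's (1995) observation that every round of violators contains an element of the optimal basis.

**Lemma 2** *Consider one reshuffled epoch under Keep, conditionally on the past. Let $i$ be outside the pool when the epoch starts, and let $\hat\ell_i$ be the value of $\ell_i(w_Q)$ when $i$ is visited. For every function $f\ge0$,*

$$\mathbb E\int_{\rm epoch}\mathbf 1\{i\notin Q(s)\}\,f\big(\ell_i(w_{Q(s)})\big)\,ds\ \le\ \mathbb E f(\hat\ell_i).$$

**Proof** Let $Q'(s)$ be the pool in the run that skips the visit of $i$ and keeps all other visiting times. A visit without admission changes nothing. Therefore $Q(s)=Q'(s)$ whenever $i\notin Q(s)$, and the integral is at most $\int f(\ell_i(w_{Q'(s)}))\,ds$. The visiting time $T_i$ is uniform and independent of $Q'$, and $\hat\ell_i=\ell_i(w_{Q'(T_i)})$. The last integral thus has expectation $\mathbb Ef(\hat\ell_i)$. □

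**Proof of Theorem 1** Let $m\ge64$ be a power of two. Consider the block of epochs $m+1,\dots,2m$, conditionally on the past. Let $E_0$ and $E_1$ be the values of $D^*-D(Q)$ at its start and end. We may assume $E_0>0$. The pool only grows inside the block.

*Waiting times.* Let $W_i$ be the total time in the block during which $i\notin Q$ and $\ell_i(w_Q)>\tau$. Apply Lemma 2 with $f(x)=\mathbf 1\{x>\tau\}$. The expected contribution of an epoch to $W_i$ is at most the probability that $i$ is admitted in that epoch. A pattern is admitted at most once in the block, so

$$\mathbb E\,W_i\le1. \tag{2}$$

*Quiet epochs.* Put $G=2R\sqrt{E_0/m}$. Call an epoch *quiet* if its dual increase $\Delta$ is at most $G^2/(2R^2)=2E_0/m$. At least $m/2$ epochs of the block are quiet.

Consider a quiet epoch. For each pattern initially outside the pool, put $r_i=\max\{0,\hat\ell_i-G-\tau\}$. Suppose $r_i>0$, so that $i$ is admitted. If $G\le R^2C$, Lemma 1(b) with $\lambda=G/R^2$ would give an increase larger than $G^2/(2R^2)$, which is impossible. Hence $G>R^2C$, and $\lambda=C$ shows that the admission gains at least $Cr_i$.

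Lemma 1(a) also gives $\ell_i(w_{Q(s)})\le\hat\ell_i+G$ throughout the epoch. Therefore, whenever $i\notin Q(s)$,

$$\ell_i(w_{Q(s)})\le\tau+2G\,\mathbf 1\{\ell_i(w_{Q(s)})>\tau\}+r_i,\qquad\text{with}\quad C\sum_ir_i\le\Delta. \tag{3}$$

*The first rate.* The gap is at least $E_1$ throughout the block. Integrating Lemma 1(c) over the quiet epochs and using (3) gives

$$\frac m2E_1\le\sum_i\beta_i\,(m\tau+2GW_i)+E_0 .$$

Now use (2), $\sum\beta_i\le2D^*$, the arithmetic-geometric mean inequality, and $m\ge64$:

$$\mathbb EE_1\le\frac{2E_0}m+16RD^*\sqrt{\frac{E_0}{m^3}}+4\tau D^*\le\frac{E_0}{16}+\Big(\frac{2048N}{m^3}+4\tau\Big)D^*. \tag{4}$$

*The second rate.* Integrate Lemma 1(c) over the whole block and apply Lemma 2 with $f(x)=x$. Visits without admission have $\hat\ell_i\le\tau$, so

$$m\,\mathbb EE_1\le2m\tau D^*+\mathbb E\sum_{\rm admissions}\beta_i\hat\ell_i .$$

By Lemma 1(b) with $\lambda=16\beta_i/m$, each term $\beta_i\hat\ell_i$ is at most $m/16$ times the gain of the admission, plus $8R^2\beta_i^2/m$. Since $\sum\beta_i^2\le2CD^*$,

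$$\mathbb EE_1\le\frac{E_0}{16}+\Big(\frac{16c}{m^2}+2\tau\Big)D^*. \tag{5}$$

*Induction.* Let $b(m)=\min\{N/m^3,c/m^2\}$, so that $b(m)\le8b(2m)$. Inequalities (4) and (5) give

$$\mathbb E\epsilon_{2m}\le\tfrac1{16}\mathbb E\epsilon_m+2048\,b(m)+4\tau .$$

The bound $\mathbb E\epsilon_m\le64^3b(m)+5\tau$ is trivial for $m\le64$, and this recursion extends it to all powers of two. Since $\epsilon_t$ never increases, the theorem follows with $K=8\cdot64^3$. □

### 3.4. Inexact Reprocessing

The proof uses only two properties of the admission rule. Every visited pattern with $\ell_i(w_Q)>\tau$ is admitted, and a visit without admission changes nothing. Exact solutions are therefore unnecessary.

Assume $0<\tau\le\min\{1,R^2C\}$ and no purges. After each admission, run any solver on the pool until its dual value is within $\tau^2/(32R^2)$ of $D(Q)$. The Lagrangian is strongly convex in $w$, so the current weight vector satisfies $\|w-w_Q\|\le\tau/(4R)$. Admit a pattern when $\ell_i(w)>\tau/2$. Both properties then hold. If the solver is randomized, give it the same random bits in the two runs of Lemma 2.

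Lemma 1(b) with an empty pool gives $D^*\ge\tau/(2R^2)$. The solver's error therefore adds at most $\tau$ to the relative gap.

Each admitted pattern has $\ell_i(w_Q)>\tau/4$ and raises $D(Q)$ by at least $\tau^2/(32R^2)$. Whatever $n$ may be, the whole run solves at most $32N/\tau^2$ subproblems, each on at most that many patterns.

### 3.5. Stopping

Stopping on the duality gap requires a good primal vector. Averaging provides one, at the price of a logarithm. We return to exact reoptimization.

**Corollary** *In the setting of Theorem 1, let $m\ge64$ be a power of two. Among epochs $m+1,\dots,2m$, select the $m/2$ with the smallest dual increases, and let $\bar w$ be the time average of $w_{Q(s)}$ over them. Let $\rho=K'(N/m^3+\tau)\log(2n)$, where $K'$ is a large enough absolute constant. If $\rho\le1/2$, then with probability at least $1/2$,*

$$P\Big(\frac{\bar w}{1-\rho}\Big)-D(Q(2m))\le7\rho D^*.$$

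**Proof** The selected epochs are quiet. Put $\epsilon=N/m^3+\tau$. By Theorem 1 and Markov's inequality, $E_0=O(\epsilon D^*)$ with probability at least $3/4$. In that case $G/m=O(\epsilon)$.

The argument for (2) applies to the remaining waiting time from any epoch boundary, and one epoch adds at most 1 to $W_i$. Repeated use of Markov's inequality gives $\Pr(W_i>3k)\le2^{-k}$. With probability at least $3/4$, all the $W_i$ are therefore $O(\log 2n)$.

On both events, $\tau+4GW_i/m\le\rho$ for every $i$. Let $\xi_i$ be the average of $\mathbf 1\{i\in Q\}\,\ell_i(w_Q)$ over the selected epochs. Convexity and (3) give

$$\tfrac12\|\bar w\|^2+C\sum_i\xi_i\le D^*,\qquad\ell_i(\bar w)\le\xi_i+\rho+\bar r_i,$$

where $\bar r_i\ge0$ and $C\sum_i\bar r_i\le2E_0/m$. Finally, $\ell_i(\bar w/(1-\rho))=\max\{0,\ell_i(\bar w)-\rho\}/(1-\rho)$. The primal cost is thus at most $(1+6\rho)(D^*+2E_0/m)$, while $D(Q(2m))\ge D^*-E_0$. □

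## 4. Worst-Case Comparisons

This section shows that the rate $N/t^3$ is tight and that it requires both reshuffling and memory. Throughout, $\tau=0$, reoptimization is exact, and Keep never purges. The sizes and dimensions of the problems grow with $t$, and examples may be repeated. All implicit constants are absolute.

### 4.1. Setup

It is easier to design affine constraints than training examples. Let $f_i(v)=\langle a_i,v\rangle+b_i$, with $\|a_i\|\le1$ and $|b_i|\le1$. Let $v_Q$ be the point of least norm satisfying $f_i\ge0$ for all $i\in Q$, and let $v^*$ be that point for the full system. *Multipliers* are numbers $\lambda_i\ge0$ such that $v_Q=\sum_{i\in Q}\lambda_ia_i$ and $\lambda_if_i(v_Q)=0$.

**Lemma 3** *Suppose some point $v^\circ$ satisfies $f_i(v^\circ)\ge\gamma>0$ for all $i$. Let $B\ge\max\{1,\|v^\circ\|\}$ and $5\le N\le B^2/\gamma^2$. There is a two-class linear SVM problem with $R^2D^*\le N$, which has one pattern per constraint and one extra pattern called the anchor. For every pool made of the anchor and a set $Q$:*

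- *pattern $i$ has positive loss exactly when $f_i(v_Q)<0$, and the anchor has zero loss;*
- *every dual solution is positive on the anchor and proportional to multipliers on $Q$;*
- *the relative dual gap is at least $\dfrac{\gamma^2N}{10B^4}\big(\|v^*\|^2-\|v_Q\|^2\big)$.*

**Proof** With two classes, each pattern has a single vector $\psi_i$, which a linear kernel lets us choose freely. Put $U=\sqrt{N/5}$, $\theta=\gamma U^2/B^2$ and $C=N$. Note that $\theta\le\theta B\le U$. Giving the anchor index 0, let

$$\psi_0=(1/U,\ 0),\qquad\psi_i=\big((1+\theta b_i)/U,\ a_i\big).$$

We can take $R^2=5$. For $w=(U,\theta v_Q)$ we have $\langle w,\psi_0\rangle=1$ and $\langle w,\psi_i\rangle=1+\theta f_i(v_Q)$.

Any multipliers satisfy

$$\gamma\sum\lambda_i\le\sum\lambda_if_i(v^\circ)=\langle v_Q,v^\circ-v_Q\rangle\le B^2/4,$$

as well as $-\sum\lambda_ib_i=\|v_Q\|^2\le B^2$. Hence $w=\alpha_0\psi_0+\sum\theta\lambda_i\psi_i$ with

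$$\alpha_0=U^2-\theta\sum\lambda_i+\theta^2\|v_Q\|^2\ \in\ \big[\tfrac34U^2,\ 2U^2\big].$$

All these coefficients lie in $[0,C]$, so $w$ is optimal for the pool. Conversely, the optimality conditions force every dual solution to have this form. The dual value is $\frac12(U^2+\theta^2\|v_Q\|^2)$. Thus $D^*\le U^2$, and the last claim follows. □

In a fixed order we place the anchor first. Under reshuffling we repeat it so often that a copy comes first with probability at least $9/10$. From then on the solver acts on the affine system.

### 4.2. Tightness of the Rate

**Theorem 2** *For $t^3\ge N\ge5$, there is a two-class problem with $R^2D^*\le N$ on which reshuffling with Keep gives $\mathbb E\epsilon_t=\Omega(N/t^3)$.*

**Proof** We use a chain, as in Nesterov (2004) and Carmon et al. (2021). Let $J=16t$, and let $f_j(v)=(v_j-v_{j-1})/2$ for $v\in\mathbb R^J$ and $1\le j\le J$, with the convention $v_0=1$.

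When the pool is $\{1,\dots,j\}$, the solution consists of $j$ ones followed by zeros. Only constraint $j+1$ is then violated. An epoch admits at least $k$ constraints with probability at most $1/k!$, so it admits fewer than two on average. With probability at least $3/4$, we have $\|v^*\|^2-\|v_Q\|^2\ge J/2$ after $t$ epochs.

Apply Lemma 3 with $v^\circ_j=1+j/J$, $\gamma=1/(2J)$ and $B^2=4J$. □

### 4.3. Comparing Orders

In a fixed order, a pattern can be violated during part of every epoch and still be satisfied whenever it is visited. Sun and Ye (2021) separate cyclic from random orders for coordinate descent by a factor that depends on the dimension. Here the exponent of the rate changes.

**Theorem 3** *Under Keep, every sequence of orders gives $\epsilon_t\le16N/t$. For $t\ge N\ge5$, there is a two-class problem with $R^2D^*\le N$ and a fixed order for which $\epsilon_t=\Omega(N/t)$.*

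**Proof** A pattern that is outside the pool after epoch $t$ had zero loss at some moment of that epoch. Lemma 1(a) and 1(c) then give $\epsilon_t^2\le8N(\epsilon_{t-1}-\epsilon_t)$. The upper bound holds for $t=1$. If it failed at some $t\ge2$, we would have $\epsilon_{t-1}>16N(t+2)/t^2\ge16N/(t-1)$. It therefore holds by induction.

*Construction.* Let $H=10t$, and write $[j]$ for $j\bmod2$. Take orthonormal vectors $u,X_0,X_1,Y_0,Y_1,e_0,\dots,e_H$. The solver will be led through the points

$$v_j=\sqrt{3/H}\,(H+j)\,u+X_{[j]}+\tfrac jH\,Y_{[j]}+e_j,\qquad0\le j\le H .$$

Let $h_m(v)=\langle v-v_m,v_m\rangle/H$. The least norm point of the halfspace $\{h_m\ge0\}$ is $v_m$. With $\kappa_m=3(H+m)/H\in[3,6]$, we have

$$h_m(v_j)\ge\varphi_m(j):=\frac{\kappa_m(j-m)-3}H,$$

and $\varphi_m(j)\ge0$ for $j>m$.

We split $h_m$ into two constraints, $p_m$ and $q_m=h_m-p_m$. Set $p_0=p_1=0$ and, for $m\ge2$,

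$$p_m(v)=\Big\langle v,\ \kappa_mY_{[m+1]}-\frac{\kappa_mm+3}H\,X_{[m+1]}+e_{m-1}-e_{m-2}\Big\rangle .$$

For $m\ge2$ this gives

$$p_m(v_j)=\mathbf 1\{[j]\ne[m]\}\,\varphi_m(j)+\mathbf 1\{j=m-1\}-\mathbf 1\{j=m-2\}.$$

For $1\le m<H$, call the ordered pair $(p_{m+1},q_m)$ *block* $m$. The formulas above imply three facts.

1. Block $m$ is satisfied at $v_j$ for every $j\ge m$, and $q_0$ is satisfied at every $v_j$.
2. Block $m$ is satisfied at $v_j$ when $j<m-1$ and $[j]\ne[m]$.
3. $p_{m+1}(v_{m-1})=-1$.

After the anchor, the order lists $q_0$, then the odd blocks by decreasing index, then the even blocks by decreasing index.

*Dynamics.* The first visit of $q_0$ leads to $v_0$. Suppose the solver reaches the blocks of parity $[m]$ with solution $v_{m-1}$. Suppose also that the pool contains $p_m$ (if $m\ge2$) and nothing from blocks $m,m+1,\dots$

Blocks above $m$ are passed over by fact 2. Then $p_{m+1}$ is admitted by fact 3. After the visit of $q_m$, the solution satisfies both $p_m$ and $q_m$, hence $h_m\ge0$. Since $v_m$ is feasible for the pool by fact 1, the solution is $v_m$. Blocks below $m$ are passed over by fact 1. By induction, the solution after $t$ epochs is $v_{2t}$.

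The same argument gives $v^*=v_{H-1}$, and $\|v_{H-1}\|^2-\|v_{2t}\|^2\ge H$.

*Embedding.* At $v^\circ=6\sqrt{3H}\,u+(Y_0+Y_1)/3$ we have $h_m\ge5$ for all $m$, and $p_m\in[1,2]$ for $m\ge2$. All gradient norms and constant terms are at most 13 in absolute value. Divide the constraints by 13 and apply Lemma 3 with $\gamma=1/13$ and $B^2=109H$. □

### 4.4. Comparing Eviction Policies

**Theorem 4** *For $t\ge N\ge5$, there is a two-class problem with $R^2D^*\le N$ on which reshuffling with Evict gives $\mathbb E\epsilon_t=\Omega\big(N/(t\log^{12}t)\big)$.*

We build a shallow tree of implications and force the solver to explore it almost one node at a time. Some implications take effect only when a whole group of patterns is in the pool, and eviction keeps destroying the partial groups. The idea of a group that is reset before completion comes from the Random-Edge lower bounds of Friedmann et al. (2011). Here it must be realized with a large margin.

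**Parameters** Let $M=2^b$ with $16t\le M<32t$. Let $r$ be a large enough absolute multiple of $\lceil\log t\rceil$, and put

$$L=768r,\qquad d=b+L,\qquad\zeta=1/d,\qquad\delta=1/d^2,\qquad\eta=8\delta^2 .$$

**Variables** There is a variable $x_{p,l}$ for each node $(p,l)$ with $0\le p<M$ and $0\le l\le L$, except that the root $x_{0,0}$ is the constant 1.

For $l\ge1$, the parent of $(p,l)$ is $(p,l-1)$. The parent of $(p,0)$ is $(\pi(p),0)$, where $\pi(p)$ is $p$ with its lowest nonzero binary digit cleared. The tree has depth at most $d$. For each node other than the root, define

$$\operatorname{link}_{p,l}=x_{p,l}-(1+\zeta)\,x_{\text{parent}}+\zeta .$$

For each $p\ge1$ there is also a vector variable $z_p$ in the subspace of $\mathbb R^{2r}$ whose entries sum to zero. Its indices are split into two halves, numbered 0 and 1. Let $\bar z_{p,l}$ be the mean of $z_p$ over half $l\bmod2$.

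**Constraints** There are three kinds.

- *Ticks:* $\operatorname{link}_{p,l}\ge0$ for $l\ge1$. Each is repeated $64r$ times. The ticks $(p,1),\dots,(p,L)$ form *chain* $p$.
- *Members:* $\eta\operatorname{link}_{p,0}+z_{p,j}\ge0$ for $p\ge1$ and $1\le j\le2r$. Each appears once. They form *group* $p$, and together they imply $\operatorname{link}_{p,0}\ge0$.
- *Wipers* $(m,l,p)$, for $0\le l<L$ and $\pi(p)\le m<p-1$:
$$\bar z_{p,l}-3\eta+4\delta\,(1-x_{m,l}+x_{m,l+1}+x_{m+1,0})\ge0 .$$
Each is repeated a very large number of times.

In *phase* $m<M-1$, a group $p$ is *pending* if $\pi(p)\le m<p$. At most $b$ groups are pending, one for each position of the lowest nonzero digit. Group $m+1$ is always pending, and we call it the *target*.

A set $S$ of constraints is *regular* in phase $m$ if it consists of:

- all members of groups $1,\dots,m$;
- initial segments of chains $0,\dots,m$, where the segment of chain $m$ has length $l<L$;
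- a proper subset of the target;
- a proper subset of each half of each other pending group;
- any wipers.

The wipers $(m,l,p)$ with these values of $m$ and $l$ are called *active*.

**Lemma 4** *Let $S$ be regular. The following hold at $v_S$, for every choice of multipliers.*

*(i) All ticks in $S$, and all members in $S$ of groups $1,\dots,m+1$, have positive multipliers.*

*(ii) The violated ticks are the first missing ones of chains $0,\dots,m$. Violated members belong to pending groups, and every missing member of the target is violated.*

*(iii) If an active wiper $(m,l,p)$ is satisfied, all members in half $l\bmod2$ of group $p$ have zero multipliers.*

**Proof** Call a node *on* if it is $(p,0)$ with $p\le m$ or if its tick is in $S$. Call it *off* otherwise. Fix $x=1$ at the on nodes and $z_p=0$ for $p\le m$. The ticks in $S$ and the complete groups then hold with equality. Let $\tilde v$ minimize the norm over the remaining *free* variables, subject to $S$.

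Suppose the free variables have norm at most $\delta$. The parenthesis in an inactive wiper is then at least $1-3\delta$, so that wiper is strictly satisfied.

There is a feasible point with such a small norm. Set $x=0$ at the off nodes and $z_p=0$ for groups that are not pending. In each pending group, set every entry of $z_p$ to $3\eta$, except for one missing member whose entry balances the sum. For groups other than the target, choose that member outside half $l\bmod2$. The free variables then have norm at most $6r\eta\sqrt b\le\delta$. The same bound therefore holds for $\tilde v$.

It follows that the multipliers of this restricted problem are carried by pending members and active wipers. These constraints have nonpositive coefficients on the on nodes, and they do not involve $z_p$ for $p\le m$. Stationarity at an on node other than the root therefore reads

$$\text{multiplier of its link}=1+(1+\zeta)\sum\text{multipliers of the links of its on children}+\text{nonnegative terms}. \tag{6}$$

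Solve (6) from the leaves upwards. For a complete group, give each member the link multiplier divided by $2r\eta$. The components along $z_p$ then cancel. This proves $\tilde v=v_S$.

Conversely, any multipliers satisfy (6), and $z_p=0$ forces them to be equal within a complete group. This proves (i), except for the target.

No active wiper involves the target. Its vector $z_{m+1}$ is thus the vector of its multipliers minus their mean. A target member with zero multiplier has $z_{m+1,j}\le0$, and it is violated because $\operatorname{link}_{m+1,0}\le-1+\delta$. This completes (i) and proves the last claim of (ii).

The link of an off node is negative if its parent is on, and at least $\zeta-3\delta>0$ if its parent is off. Groups that are not pending have $z_p=0$. The rest of (ii) follows.

For (iii), the satisfied wiper gives $\bar z_{p,l}\ge3\eta-8\delta^2=2\eta$. Within that half, the entries of $z_p$ differ from the multipliers by a constant. If the largest multiplier were positive, its member would hold with equality. The largest entry in the half would then be at most $\eta(1+\delta)<2\eta$, a contradiction. □

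**Proof of Theorem 4** Consider the following events on the visiting times in $[0,t]$.

1. No half of a group has all its members visited within an interval of length $1/4$.
2. Every tick is visited in every interval $[k/64,(k+1)/64]$.
3. No chain has its $L$ ticks visited in order within two consecutive epochs.
4. Every wiper is visited before the first visit of a tick or member, and between any two such visits.

An interval of length $1/4$ lies in some $[k/8,(k+3)/8]$, where a given member is visited with probability at most $3/8$. Event 1 therefore fails with probability at most $16Mt\,2^{-r}$. Event 2 fails with probability at most $64MLt\,e^{-r}$. Event 3 fails with probability at most $Mt\,(128r)^L/L!\le Mt\,2^{-L}$. The probability of event 4 tends to 1 as the wipers are repeated more often. All four events thus hold with probability at least $3/4$, and we assume that they do.

We prove by induction on time that *the solver only optimizes regular sets, and that every completed phase lasts more than $1/8$ of an epoch.*

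The empty set is regular in phase 0. Purges preserve regularity by Lemma 4(i). Completing the target starts the next phase, and by induction the phase number is at most $8t<M-1$. By Lemma 4(ii), an admission can only break regularity by completing the current chain, or by completing a half of a pending group other than the target.

*The current chain is not completed.* Missing target members are admitted when visited and are never evicted. A phase that begins in one epoch therefore ends by the end of the next. Event 3 excludes completing the chain in that time.

*Partial groups are short-lived.* Call a *beat* a maximal interval on which $(m,l)$ is constant. The next tick of chain $m$ is violated throughout a beat, so a beat lasts at most $1/32$ by event 2. Completed phases thus contain at least two beats, and any three consecutive beats include both parities of $l$.

By event 4, each active wiper is visited during each completed beat, and it is satisfied after that visit. By Lemma 4(iii), the corresponding half is then absent from the pool. Consider a member in the pool that belongs to a pending group other than the target. It must have been admitted during the current beat or one of the previous three, hence within the last $1/8$ of an epoch. Event 1 now excludes completing a half of such a group.

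*Phases are long.* When a phase begins, any pooled members of the new target were admitted within the last $1/8$ of an epoch. If the phase lasted at most $1/8$, the whole target would be visited within an interval of length $1/4$. This contradicts event 1 and completes the induction.

After $t$ epochs, at least $M-1-8t\ge7t$ nodes are still off. The full system forces $x\ge1$ at every node, so

$$\|v^*\|^2-\|v_Q\|^2\ge7t-\delta^2\ge t .$$

Finally, let $v^\circ$ have $z=0$ and $x=(1+\zeta)^{\text{depth}}\le e$. Every link equals $\zeta$ at $v^\circ$, and every constraint is at least $\eta\zeta$. Divide the constraints by 2 and apply Lemma 3 with $\gamma=4d^{-5}$ and $B^2=8M(L+1)$. Since $d=O(\log t)$, the relative gap is $\Omega(N/(t\log^{12}t))$. □

## 5. Conclusion

With thorough reoptimization, a solver that reshuffles its examples and keeps its former support patterns reduces the expected relative dual gap at the tight rate $N/t^3$. A fixed order loses this advantage in the worst case, and so does immediate eviction. For LaRank, this suggests letting ProcessOld draw from all patterns admitted since the last purge, and purging only after epochs $1,2,4,8,\dots$

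These results count epochs, and we report no experiments. They do not cover LaRank's timed schedule, which may leave the pool far from optimal. The exact rate under eviction remains open, as does the rate when the examples are shuffled only once.
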